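# THE RATE OF OUTER SEMICONTINUITY OF POSITIVE HULLS UNDER AFFINE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W(x)$ be a matrix that depends affinely on $d$ parameters ranging over a polyhedron, and suppose that $\operatorname{pos}W(x)$ is outer semicontinuous at $0$. We show that this semicontinuity has a Hölder rate with exponent at least $8^{-\ell-1}$, where $\ell$ is the dimension of the lineality space of $\operatorname{pos}W(0)$, whatever the size of the matrix and the number of parameters. Everywhere continuous examples show that the exponential dependence on $\ell$ cannot be removed. For fixed $d$, the optimal exponent has exact order $\ell^{1-d}$, and for $d=2$ it is $1/(\ell+O(1))$. Applications are given to linear inequality systems and to the induced constraints of stochastic programs.

**Key words.** positive hull, outer semicontinuity, Hölder exponent, lineality space

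**AMS subject classifications.** 49J53, 90C31, 14P10, 90C15

## 1. Introduction

Let $X\subset\mathbb R^d$ be a convex polyhedron containing the origin and $W:\mathbb R^d\to\mathbb R^{m\times k}$ an affine mapping. We call $(W,X)$ an *affine family* and write

$$K(x)=\operatorname{pos}W(x)=\{W(x)\mu\mid\mu\ge0\},\qquad \ell=\dim\operatorname{lil}K(0),$$

where $\operatorname{lil}K=K\cap(-K)$. The family is *outer semicontinuous at $0$*, in the sense of Painlevé–Kuratowski, exactly when the *excess*

$$e(x)=\max\{\operatorname{dist}(t,K(0))\mid t\in K(x),\ |t|\le1\}$$

tends to $0$ as $x\to0$ in $X$. Walkup and Wets [16], and then Luc and Wets [9], gave sufficient conditions for outer semicontinuity of positive hulls. We ask how far this qualitative conclusion can be improved to a rate.

Let $N(\ell,d)$ be the infimum of the numbers $N\ge1$ such that $e(x)=O(|x|^{1/N})$ for every affine family with these values of $\ell$ and $d$ that is outer semicontinuous at $0$. There is no restriction on $m$ or $k$, and the implied constant may depend on the family. We prove that $N(\ell,1)=1$ and that, for $\ell\ge6$,

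$$\ell-4\le N(\ell,2)\le\ell+1,$$

$$N(\ell,d)\asymp\ell^{\,d-1}\quad\text{for each fixed }d,$$

$$F_{\ell-3}\le N(\ell,d)\le8^{\ell+1}\quad\text{for }d\ge\ell/2.$$

Here $F_j$ are the Fibonacci numbers, with $F_1=F_2=1$. For instance, there is a $22\times50$ matrix with nine parameters and entries $0,\pm1,\pm x_i$ whose positive hull is continuous on all of $\mathbb R^9$ and has Hölder exponent exactly $1/1597$ at the origin.

Qualitative work since [9] includes that of Orlitzky [12] and the use of outer semicontinuity as a constraint qualification [1]. The existence of some Hölder exponent for each individual family is a standard consequence of semialgebraicity; cf. Lee and Pham [7]. The general effective bounds [3, 6, 8] deteriorate exponentially with the number of variables. That of Basu and Mohammad-Nezhad [3], for example, bounds the Łojasiewicz exponent by $(8\delta)^{2(n+7)}$ for descriptions of degree $\delta$ in $n$ variables. What is new here is a bound in terms of $\ell$ alone, with examples that match it in the senses displayed above. A precedent in a different setting is Sturm's error bound for linear matrix inequalities [14], whose exponent is governed by the singularity degree.

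Sections 2 and 3 prepare the upper bounds, and section 4 contains the main theorems. Applications occupy sections 5 and 6.

## 2. The excess

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The letter $C$ denotes positive constants that may depend on the family. Hoffman's theorem [5] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

The first step is to express the excess through linear programs with only $\ell+1$ two-sided constraints.

**PROPOSITION 2.1** (reduction to $\ell+1$ rows). *Let an affine family be outer semicontinuous at $0$. There are affine mappings $A:\mathbb R^d\to\mathbb R^{(\ell+1)\times k}$ and $c^1,\dots,c^J:\mathbb R^d\to\mathbb R^k$ such that the functions*

$$\varphi_i(x)=\sup\{\langle c^i(x),\mu\rangle\mid\mu\ge0,\ |A(x)\mu|_\infty\le1\}$$

*satisfy $C^{-1}e(x)\le\max_i\varphi_i(x)\le Ce(x)$ for $x\in X$ near $0$.*

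*Proof.* Write

$$K(0)=\{t\mid\langle u^i,t\rangle\le0,\ i=1,\dots,J\},\qquad J\ge1.\tag{2.1}$$

Let $Rt\in\mathbb R^{\ell+1}$ consist of the coordinates of the orthogonal projection of $t$ on $\operatorname{lil}K(0)$, followed by $\sum_i\langle u^i,t\rangle$. If $t\in K(0)$ and $Rt=0$, then every $\langle u^i,t\rangle$ vanishes. Thus $t\in\operatorname{lil}K(0)$, and hence $t=0$. By compactness and outer semicontinuity,

$$C^{-1}|t|\le|Rt|_\infty\le C|t|$$

for all $t\in K(x)$ and all $x\in X$ near $0$. By Hoffman's theorem and the Cauchy–Schwarz inequality, $\operatorname{dist}(t,K(0))$ is bounded above and below by positive multiples of $\max_i\max\{0,\langle u^i,t\rangle\}$. It suffices to take $A(x)=RW(x)$ and $c^i(x)=W(x)^\top u^i$. ∎

## 3. The value of a bilinear program

Let $\Delta_n$ be the unit simplex in $\mathbb R^{n+1}$. Given data $\Theta=(A^j,c^j)_{j=0}^n$, with $A^j\in\mathbb R^{h\times k}$ and $c^j\in\mathbb R^k$, set $A(\lambda)=\sum_j\lambda_jA^j$, $c(\lambda)=\sum_j\lambda_jc^j$, and

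$$\operatorname{val}\Theta=\sup\{\langle c(\lambda),\mu\rangle\mid\lambda\in\Delta_n,\ \mu\ge0,\ |A(\lambda)\mu|_\infty\le1\}.$$

In this section,

$$\nu=\min\{n,h\},\qquad D=2^\nu\binom{2h}{\nu}.$$

We use the multihomogeneous Bézout theorem [10]. Suppose that the unknowns of a square polynomial system are divided into groups of sizes $n_j$, and that the $i$th equation has degree at most $d_{ij}$ in the $j$th group. Then the number of isolated complex solutions is at most the coefficient of $\prod_j\zeta_j^{n_j}$ in $\prod_i\sum_jd_{ij}\zeta_j$.

Counting critical points to bound an algebraic degree is a familiar method [11], as is deducing a convergence rate from such a degree [2]. The point here is that $D$ is bounded in terms of $h$ alone.

**PROPOSITION 3.1** (degree of the value). *For given $n,h,k$, there is a finite collection of nonzero complex polynomials $\Phi(\Theta,v)$, each of degree at most $D$ in $v$, such that one of them vanishes at $(\Theta,\operatorname{val}\Theta)$ whenever the supremum is attained.*

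*Proof.* We include the polynomial $v$ in the collection and assume $\operatorname{val}\Theta>0$. Let $(\lambda,\mu)$ be optimal.

Holding $\lambda$ and the vector $A(\lambda)\mu$ fixed leaves a linear program in $\mu\ge0$ with $h$ equations. Passing to a basic optimal solution, we may assume that $\mu$ has $b$ nonzero components, $1\le b\le h$. Next, holding $\mu$ and $A(\lambda)\mu$ fixed leaves a linear program in $\lambda\ge0$ with $h+1$ equations. We may therefore assume that $\lambda$ has $a+1$ nonzero components, $a\le\nu$. The number $p$ of rows with $|(A(\lambda)\mu)_i|=1$ is at least one, since otherwise $\mu$ could be scaled up.

Discard the zero variables and the inactive rows, adjust the signs of the active rows, and eliminate one component of $\lambda$ using $\sum_j\lambda_j=1$. This gives a local maximizer $(s,\mu)\in\mathbb R^a\times\mathbb R^b$ of $\langle\gamma(s),\mu\rangle$ under $p$ active constraints $B(s)\mu\le\mathbf 1$, where

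$$B(s)=B^0+\sum_{j=1}^as_jB^j,\qquad\gamma(s)=\gamma^0+\sum_{j=1}^as_j\gamma^j.$$

The new data $\Theta'=(B^j,\gamma^j)_{j=0}^a$ are the image of $\Theta$ under one of finitely many surjective linear mappings. It is enough to find a suitable nonzero polynomial in $(\Theta',v)$ for each of them.

The direction $(0,-\mu)$ strictly decreases all the constraints, so the Mangasarian–Fromovitz condition holds. There is thus a multiplier $y\in\mathbb R^p$ with

$$B(s)\mu=\mathbf 1,\qquad B(s)^\top y=\gamma(s),\qquad\langle(B^j)^\top y-\gamma^j,\mu\rangle=0\quad(j=1,\dots,a).\tag{3.1}$$

Let $Z$ be the set of all complex $(\Theta',s,\mu,y)$ satisfying (3.1). On $Z$ one has $\mu\ne0$. For fixed $(s,\mu,y)$ with $\mu_i\ne0$, the $a+b+p$ equations are affine in $\Theta'$. They determine, in turn, the $i$th column of $B^0$, the entries $\gamma^1_i,\dots,\gamma^a_i$, and the vector $\gamma^0$ from the remaining data. Hence $Z$ is an affine bundle over $\mathbb C^a\times(\mathbb C^b\setminus\{0\})\times\mathbb C^p$. It is irreducible and has the same dimension as the space of data $\Theta'$.

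If the projection of $Z$ to that space is not dominant, a nonzero polynomial in $\Theta'$ vanishes on $Z$, and we take it. Otherwise its generic fiber is finite, with cardinality equal to the degree of the field extension $\mathbb C(Z)/\mathbb C(\Theta')$. By the Bézout theorem, this degree is at most the coefficient of $\zeta_1^a\zeta_2^b\zeta_3^p$ in

$$(\zeta_1+\zeta_2)^p(\zeta_1+\zeta_3)^b(\zeta_2+\zeta_3)^a.$$

The coefficient is at most $2^a\binom{p+b}{a}\le D$. Clearing denominators in the minimal polynomial of $v=\langle\gamma(s),\mu\rangle$ over $\mathbb C(\Theta')$ gives the required polynomial, which vanishes on all of $Z$. ∎

**PROPOSITION 3.2** (decay of the value). *Let $\Theta(r)$ be affine in $r\in\mathbb R$, and suppose that $v(r)=\operatorname{val}\Theta(r)\to0$ as $r\downarrow0$. Then $v(r)=O(r^{1/D})$.*

*Proof.* The supremum need not be attained, and the polynomials of Proposition 3.1 could vanish identically along $\Theta(r)$. One perturbation removes both difficulties.

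Let $E$ be the data with $A^j=0$ and $c^j=\mathbf 1$ for all $j$. Choose real data $E'$ so that none of the polynomials $\Phi(\Theta(0)-E+E',\cdot)$ is identically zero, and put

$$\Theta(r,\delta)=\Theta(r)-\delta E+\delta^2E'.$$

Fix $r$ with $v(r)<\infty$. By homogeneity, the data $\Theta(r)$ satisfy $\langle c(\lambda),\mu\rangle\le v(r)|A(\lambda)\mu|_\infty$ for all $\lambda\in\Delta_n$ and $\mu\ge0$. For small $\delta>0$, the objective of $\Theta(r,\delta)$ at any of its feasible points is therefore at most

$$v(r)(1+C\delta^2|\mu|_1)-\delta|\mu|_1+C\delta^2|\mu|_1\le v(r)-\tfrac\delta2|\mu|_1.$$

So the perturbed supremum is attained and does not exceed $v(r)$. Conversely, if $(\lambda,\mu)$ is feasible for $\Theta(r)$ and $0<\theta<1$, then $(\lambda,\theta\mu)$ is feasible for $\Theta(r,\delta)$ when $\delta$ is small. Hence $\operatorname{val}\Theta(r,\delta)\to v(r)$ as $\delta\downarrow0$.

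Each $\Phi(\Theta(r,\delta),v)$ is a nonzero polynomial in $(r,\delta,v)$. Let $P_\Phi(r,v)$ be the coefficient of the lowest power of $\delta$ occurring in it. For each small $r>0$, one $\Phi$ serves in Proposition 3.1 along a sequence $\delta\downarrow0$, and in the limit $P_\Phi(r,v(r))=0$.

After dividing each $P_\Phi$ by a power of $r$, we may assume that $P_\Phi(0,\cdot)$ is nonzero. Its degree is at most $D$, and $v(r)\to0$. Thus, for small $r>0$ and the corresponding $\Phi$,

$$C^{-1}v(r)^D\le|P_\Phi(0,v(r))|=|P_\Phi(0,v(r))-P_\Phi(r,v(r))|\le Cr.$$

The constants are uniform because there are finitely many $\Phi$. ∎

When $n=1$, Newton polygons give a better bound. Call the least common denominator of the exponents of a Puiseux series its *index*. We recall two consequences of the Newton–Puiseux theorem [15, Chapter IV].

(i) Every root of a nonzero polynomial of degree at most $h$ with coefficients in $\mathbb C[r]$ is a Puiseux series of index at most $h$.

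(ii) If the $p_j$ are Puiseux series, not all zero, and $\min_j(\operatorname{ord}p_j+j\beta)$ is attained at least twice, then the polynomial $\sum_jp_jw^j$ has a root of order exactly $\beta$.

**PROPOSITION 3.3** (the case of a segment). *If $n=1$ in Proposition 3.2, then $v(r)=O(r^{1/h})$.*

*Proof.* Write $\lambda=(1-s,s)$. The function $v$ is semialgebraic. Unless it vanishes for all small $r>0$, one has $v(r)\sim Cr^\alpha$ with $\alpha>0$. We show that $\alpha$ is a fraction with denominator at most $h$.

For each small $r$, there are $s\in[0,1]$ and a vertex $\mu\ne0$ of the corresponding feasible polyhedron with objective value at least $v(r)/2$. The nonzero part $\mu'$ of $\mu$ solves $B(r,s)\mu'=\mathbf 1$, where $B$ is, up to the signs of its rows, a nonsingular submatrix of $A$. Its size is at most $h$.

By semialgebraic selection [4], the same submatrix and signs can be used for all small $r$, with $s=s(r)$ a convergent real Puiseux series. By Cramer's rule, the objective value of this basic solution is a quotient $P(r,s)/Q(r,s)$, with $Q=\det B$. Whether $s\in[0,1]$ and the basic solution exists and is feasible is decided by the signs of finitely many nonzero polynomials. Let $\mathcal P$ consist of these polynomials together with $P$ and $Q$. All have degree at most $h$ in $s$, and

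$$\alpha=\operatorname{ord}P(r,s(r))-\operatorname{ord}Q(r,s(r)).$$

If $s(r)$ has index at most $h$, we are done. Otherwise, stop its expansion at the first term that raises the index above $h$:

$$s(r)=\theta(r)+\gamma r^\beta+o(r^\beta),\qquad\gamma\ne0.$$

Here $\theta$ is a finite sum of terms of order less than $\beta$ and has index $\iota\le h$, whereas $\theta+\gamma r^\beta$ has index greater than $h$.

For $p\in\mathcal P$, expand $p(r,\theta(r)+w)=\sum_jp_j(r)w^j$. The minimum of $\operatorname{ord}p_j+j\beta$ is attained at a single $j$. Indeed, otherwise (ii) would give a root $\theta+w$ of $p(r,\cdot)$ with $\operatorname{ord}w=\beta$. Its index would exceed $h$, contrary to (i). For this $j$ and every real $\beta'$ close to $\beta$, it follows that

$$p(r,s(r))\sim p_j(r)\gamma^jr^{j\beta},\qquad p(r,\theta(r)+\gamma r^{\beta'})\sim p_j(r)\gamma^jr^{j\beta'}.$$

All signs are therefore preserved along $s=\theta(r)+\gamma r^{\beta'}$ for small $r$. The basic solution stays feasible, and its objective value is positive and of order $\omega+\kappa\beta'$. Here $\omega\in\iota^{-1}\mathbb Z$ and $\kappa\in\mathbb Z$ do not depend on $\beta'$, and $\omega+\kappa\beta=\alpha$.

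This value cannot exceed $v(r)$, so $\omega+\kappa\beta'\ge\omega+\kappa\beta$ for $\beta'$ on both sides of $\beta$. Hence $\kappa=0$ and $\alpha=\omega\in\iota^{-1}\mathbb Z$. ∎

## 4. The rate of outer semicontinuity

Set $D(\ell,2)=\ell+1$ and, for $d\ne2$,

$$D(\ell,d)=2^\nu\binom{2\ell+2}{\nu},\qquad\nu=\min\{d-1,\ell+1\}.$$

Then $D(\ell,1)=1$, and $D(\ell,d)\le8^{\ell+1}$ for all $d$.

**THEOREM 4.1** (a rate independent of the matrix size). *If an affine family is outer semicontinuous at $0$, then $e(x)=O(|x|^{1/D(\ell,d)})$ as $x\to0$ in $X$.*

*Proof.* We may assume $X\ne\{0\}$. Near $0$, the polyhedron $X$ coincides with a finite union of simplicial cones. It therefore suffices to consider

$$x=r\sum_{j=0}^n\lambda_jx^j,\qquad\lambda\in\Delta_n,\quad0<r\le1,$$

where $x^0,\dots,x^n\in X$ are fixed and linearly independent. These points lie in $X$, $n\le d-1$, and $r$ is comparable to $|x|$.

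Take $A,c^i,\varphi_i$ from Proposition 2.1, and let $\Theta_i(r)=(A(rx^j),c^i(rx^j))_{j=0}^n$. Since $A$ and $c^i$ are affine,

$$\operatorname{val}\Theta_i(r)=\sup_{\lambda\in\Delta_n}\varphi_i\Big(r\sum_j\lambda_jx^j\Big).$$

This tends to $0$ because $\varphi_i\le Ce$. Apply Proposition 3.2 with $h=\ell+1$, or Proposition 3.3 when $n=1$, and use $e\le C\max_i\varphi_i$. ∎

We turn to the lower bounds. Chains of equations that produce successive powers are the classical source of large Łojasiewicz exponents; see [6] and [3, Example 1]. We use a bilinear chain, in which each equation costs one dimension of lineality. The equations are enforced by a penalty that vanishes at the origin, at a speed chosen to keep the positive hull continuous.

**THEOREM 4.2** (slowly converging positive hulls). *Let $\ell\ge6$. Suppose that either*

(a) *$d=n+1$, $1\le n\le(\ell-4)/2$, and $N_0=\lfloor(\ell-4)/n\rfloor^n$; or*

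(b) *$d=\lceil\ell/2\rceil-1$ and $N_0=F_{\ell-3}$.*

*Then there is a matrix $W(x)$, $x\in\mathbb R^d$, with $\ell+2$ rows, at most $3\ell-3$ columns, and entries among $0,\pm1,\pm x_i$, with the following properties. The mapping $x\mapsto\operatorname{pos}W(x)$ is continuous on $\mathbb R^d$, its value at $0$ has lineality dimension $\ell$, and, for some integer $N\ge N_0$,*

$$0<\limsup_{x\to0}\frac{e(x)}{|x|^{1/N}}<\infty.$$

*In case* (b), *$N=N_0$.*

*Proof.* Put $g=\ell-4\ge2$, and fix a word of length $g-1$ in the letters $\mathsf M,\mathsf S$ that begins with $\mathsf M$. We associate with it $g$ expressions in weighted variables.

Start with a variable $s_1$ of weight $1$ and a variable $\mu_0$ of weight $0$. Read the word from left to right, and let $s_i$ and $\mu_j$ be the latest variables of the two kinds.

- The letter $\mathsf M$ creates the variable $\mu_{j+1}$ and the expression $s_i\mu_j-\mu_{j+1}$.
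- The letter $\mathsf S$ creates the variable $s_{i+1}$ and the expression $s_i\mu_j-s_{i+1}\mu_0$.

In either case the weight of the new variable is the sum of the weights of $s_i$ and $\mu_j$. At the end we have variables $s_1,\dots,s_n$ and $\mu_0,\dots,\mu_b$, with $b\le g-1$; denote their weights by $\sigma_i$ and $\tau_j$. Append the last expression $s_n\mu_b$, and set $N=\sigma_n+\tau_b$. Together the expressions form a vector $G(s)\mu\in\mathbb R^g$, where the matrix $G(s)$ is affine in $s$.

The expressions created by $\mathsf M$ show that the columns of $G(s)$ numbered $1,\dots,b$ are always linearly independent. Moreover,

$$s_i=\varepsilon^{\sigma_i},\quad\mu_j=\varepsilon^{\tau_j}\qquad\Longrightarrow\qquad G(s)\mu=(0,\dots,0,\varepsilon^N).\tag{4.1}$$

**CLAIM 1.** *For all $s\in\mathbb R^n$ and $\mu\ge0$,*

$$|G(s)\mu|_\infty\ge2^{-g-2}\mu_0\min\{|s_1|^N,|s_1|\}.$$

We may assume $\mu_0=1$. Let $\eta=|G(s)\mu|_\infty$ and $\varepsilon=\min\{1,|s_1|\}$. Regard the last expression as creating a variable of value $0$ and weight $N$. Every created variable then has modulus at least $|s_i|\mu_j-\eta$, where $s_i,\mu_j$ are its predecessors.

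If $\alpha,\beta\in[0,1]$ and $\delta\ge0$, the product of two nonnegative numbers that are at least $\alpha-\delta$ and $\beta-\delta$ is at least $\alpha\beta-2\delta$. By induction, a variable of weight $\kappa$ created at step $p$ has modulus at least $\varepsilon^\kappa-(2^p-1)\eta$. At step $g$ this gives $\eta\ge2^{-g}\varepsilon^N$, which proves the claim for $|s_1|\le4$.

Now let $|s_1|>4$, and suppose $\eta\le|s_1|/2$. The first step gives $\mu_1\ge|s_1|/2$. Inductively, every later variable has modulus at least $s_1^2/4-|s_1|/2\ge|s_1|/2$. This is impossible at the last step. Thus $\eta>|s_1|/2$, and Claim 1 follows.

To define the matrix, let $x=(x_0,\dots,x_n)$ and

$$H(x)=x_0\,G(x_1/x_0,\dots,x_n/x_0).$$

This extends to a linear function of $x$ with entries among $0,\pm x_i$. Denote its columns by $H_0(x),\dots,H_b(x)$. Write the standard basis of $\mathbb R^{\ell+2}=\mathbb R^g\times\mathbb R^4\times\mathbb R^2$ as

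$$\mathbf e_1,\dots,\mathbf e_g,\qquad\mathbf f_0,\dots,\mathbf f_3,\qquad\mathbf u,\mathbf w.$$

The columns of $W(x)$ are

$$\pm(\mathbf f_0-x_0\mathbf u),\quad\pm(\mathbf f_1-x_0\mathbf u-x_1\mathbf w),\quad\pm(\mathbf f_2-x_0\mathbf f_1),\quad\pm(\mathbf f_3-x_0\mathbf f_2),\tag{4.2}$$

together with

$$\mathbf u,\qquad\pm\mathbf e_i+x_0\mathbf f_0\ \ (1\le i\le g),\qquad H_0(x)+x_0\mathbf f_3,\qquad H_j(x)\ \ (1\le j\le b).$$

Their number is $2g+b+10\le3\ell-3$.

Let $U(x)$ be the linear mapping that fixes $\mathbf e_i,\mathbf u,\mathbf w$ and sends $\mathbf f_0,\dots,\mathbf f_3$ to the four vectors in parentheses in (4.2). It is invertible and affine in $x$, and $U(0)=I$. Reducing the other columns modulo the span of (4.2) gives

$$K(x)=U(x)\big(\operatorname{span}\{\mathbf f_0,\dots,\mathbf f_3\}\oplus\Gamma(x)\big),\tag{4.3}$$

where $\Gamma(x)\subset\mathbb R^g\times\mathbb R^2$ is the positive hull of

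$$\mathbf u,\qquad\pm\mathbf e_i+x_0^2\mathbf u,\qquad H_0(x)+x_0^4\mathbf u+x_0^3x_1\mathbf w,\qquad H_1(x),\dots,H_b(x).\tag{4.4}$$

Whenever $x_0=0$, one has $\Gamma(x)=\Gamma(0)=\mathbb R^g\times\mathbb R_+\times\{0\}$. In particular, $\dim\operatorname{lil}K(0)=g+4=\ell$.

**CLAIM 2.** *If $|x_0|\le1$, every point of $\Gamma(x)\cap\mathbb B$ is within $(2^{g+3}|x_0|)^{1/N}$ of $\Gamma(0)$.*

We may assume $x_0\ne0$. Let $(z,p,q)\in\Gamma(x)\cap\mathbb B$. Represent it by the generators (4.4), and let $\mu\ge0$ be the coefficients of the last $b+1$ of them. Then

$$p\ge x_0^4\mu_0+x_0^2|z-H(x)\mu|_1,\qquad q=x_0^3x_1\mu_0.$$

The distance to $\Gamma(0)$ is thus $|q|$. With $s_i=x_i/x_0$ and $\rho=x_0^4\mu_0$, we obtain

$$0\le\rho\le1,\qquad q=\rho s_1,\qquad|x_0|^3|G(s)\mu|_\infty\le p+x_0^2|z|_\infty\le2.$$

Claim 1 yields

$$\rho\min\{|s_1|^N,|s_1|\}\le2^{g+3}|x_0|.$$

The left side is at least $|q|^N$. For $|s_1|\le1$ this follows from $\rho\le1$, and for $|s_1|\ge1$ from $|q|\le1$. This proves Claim 2.

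**CLAIM 3.** *The mapping $K$ is continuous on $\mathbb R^{n+1}$.*

Inner semicontinuity follows from the continuity of the columns. By (4.3), it remains to check that $\Gamma$ is outer semicontinuous. At points with $x_0=0$, this follows from Claim 2.

At a point with $x_0\ne0$, no nontrivial nonnegative combination of the vectors (4.4) vanishes. Indeed, the $\mathbf u$-coordinate excludes every generator except $H_1(x),\dots,H_b(x)$, and these are linearly independent. By compactness, bounded vectors in the nearby cones have uniformly bounded coefficients, and outer semicontinuity follows by passing to a limit. This proves Claim 3.

Claim 2 and (4.3) give $e(x)=O(|x|^{1/N})$. For the reverse estimate, let $0<\varepsilon\le1$ and take

$$x_0=\varepsilon^N,\qquad x_i=\varepsilon^{N+\sigma_i}\ \ (i\ge1),\qquad\mu_j=x_0^{-4}\varepsilon^{\tau_j}.$$

By (4.1), the last $b+1$ generators in (4.4), with these coefficients, add up to $x_0^{-2}\mathbf e_g+\mathbf u+\varepsilon\mathbf w$. Add $x_0^{-2}(-\mathbf e_g+x_0^2\mathbf u)$. Since $U(x)$ fixes $\mathbf u$ and $\mathbf w$,

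$$2\mathbf u+\varepsilon\mathbf w\in K(x),\qquad|x|\le\sqrt{n+1}\,\varepsilon^N.\tag{4.5}$$

Hence $e(x)\ge\varepsilon/3$ along this curve, as required.

It remains to choose the word. For (a), let $q=\lfloor g/n\rfloor\ge2$. Take $(\mathsf M^{q-1}\mathsf S)^{n-1}\mathsf M^{q-1}$, followed by $g-nq$ further letters $\mathsf M$. Then $\sigma_{i+1}\ge q\sigma_i$ and $N\ge q\sigma_n\ge q^n$.

For (b), take the alternating word $\mathsf{MSMS}\cdots$. The weight created at step $p$ is $F_{p+1}$, so $N=F_{g+1}=F_{\ell-3}$. The number of parameters is $\lceil g/2\rceil+1=\lceil\ell/2\rceil-1$. ∎

The $22\times50$ matrix in the introduction is case (b) with $\ell=20$.

**COROLLARY 4.3** (the optimal exponent). *One has $N(\ell,1)=1$ for every $\ell$. For $\ell\ge6$:*

(a) *$\ell-4\le N(\ell,2)\le\ell+1$;*

(b) *for every $d\ge2$,*

$$\Big\lfloor\frac{\ell-4}{d-1}\Big\rfloor^{d-1}\le N(\ell,d)\le(4\ell+4)^{d-1};$$

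(c) *$F_{\ell-3}\le N(\ell,d)\le8^{\ell+1}$ whenever $d\ge\ell/2$;*

(d) *for $d\ge2$ and $n=\min\{d-1,\ell\}$, the ratio of $\log N(\ell,d)$ to $n\log(2\ell/n)$ lies between two positive absolute constants.*

*Proof.* Unused parameters may be added to a family, and $N(\ell,d)\ge1$ by definition. All assertions except (d) therefore follow directly from Theorems 4.1 and 4.2.

For (d), the estimate $\binom a\nu\le(\mathrm ea/\nu)^\nu$ gives $D(\ell,d)\le(13\ell/n)^{2n}$. In the other direction, apply Theorem 4.2(a) with

$$n'=\min\{n,\lfloor(\ell-4)/2\rfloor\}\ge n/7.$$

The integer $q=\lfloor(\ell-4)/n'\rfloor$ is at least $\max\{2,\ell/(6n)\}$, so $q^5\ge2\ell/n$. Thus $N(\ell,d)\ge q^{n'}\ge(2\ell/n)^{n/35}$. ∎

*Remark* 4.4.

(a) We have not determined the base of the exponential in Corollary 4.3(c). The bounds place the growth rate between $(1+\sqrt5)/2$ and $8$.

(b) The conditions of Walkup and Wets [16, Theorem 2] force a linear rate. They require $\operatorname{lil}K(x)$ to have dimension $\ell$ and to contain the columns that lie in $\operatorname{lil}K(0)$ at $x=0$. Those columns then span a subspace within $O(|x|)$ of $\operatorname{lil}K(0)$. Modulo that subspace, the other columns are uniformly positively independent, so their coefficients in the representation of a unit vector are bounded. Hence $e(x)=O(|x|)$. In Theorem 4.2, by contrast, the lineality dimension drops from $\ell$ to $4$ when $x_0\ne0$.

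The next two examples show that a rate depending only on $\ell$ needs both finitely many generators and affine dependence.

*Example* 4.5 (necessity of finiteness). For compact sets of generators, the hypotheses of Luc and Wets [9, Theorem 4.1] imply no rate at all, even when $\ell=0$ and each generator is affine in a single parameter.

*Detail.* Let $\omega:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\omega(0)=0$. For $x\in[0,1]$, set

$$W(x)=\{(\tau+x,\ x\omega(\tau))\mid0\le\tau\le1\}.$$

Then $\operatorname{pos}W(0)=\mathbb R_+\times\{0\}$. Considering $\tau\le\sqrt x$ and $\tau\ge\sqrt x$ separately shows that all generators have slope at most $\max\{\omega(\sqrt x),\sqrt x\}$. The sets are bounded and converge to $W(0)$, their directions converge to $(1,0)$, and all the cones are pointed. So the four hypotheses of [9, Theorem 4.1] hold along every sequence $x\downarrow0$. The generator with $\tau=x$ nevertheless gives $e(x)\ge\omega(x)/3$.

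*Example* 4.6 (necessity of affine dependence). For $2\times2$ matrices with polynomial entries of degree at most six, no positive exponent works for all $d$, even when $\ell=0$.

*Detail.* Let $x=(x_0,\dots,x_n)$, put $x_{n+1}=0$ and $N=2^n$, and take the columns $(1,0)$ and

$$\Big(x_0^6+\sum_{j=1}^n(x_j^2-x_0x_{j+1})^2,\ \ x_0^5x_1\Big).$$

For $x_0=0$ the positive hull is $\mathbb R_+\times\{0\}$. Otherwise, put $s_j=x_j/x_0$ and $\eta=(\sum_j(s_j^2-s_{j+1})^2)^{1/2}$. The second column has slope $s_1x_0^2/(x_0^2+\eta^2)$.

Backward induction from $|s_j|\le(|s_{j+1}|+\eta)^{1/2}$ gives $|s_1|\le2\max\{\eta^{1/N},\eta\}$. The slope is therefore $O(|x_0|^{1/N})$, and outer semicontinuity holds at $0$. For $s_j=\varepsilon^{2^{j-1}}$ and $x_0=\varepsilon^N$, the slope is $\varepsilon/2$ while $|x|=O(\varepsilon^N)$.

## 5. Application: Linear inequality systems

Consider

$$S(x)=\{z\in\mathbb R^p\mid\langle a_i(x),z\rangle+\beta_i(x)\le0,\ i=1,\dots,k\},$$

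with coefficients affine in $x\in X$. Under the Slater condition such systems are Lipschitz stable on bounded sets [13]. Without it, inner semicontinuity still implies a rate, controlled by the codimension of the solution set.

**PROPOSITION 5.1** (rate of inner semicontinuity). *Suppose that $S(0)$ is nonempty, of codimension $\ell$, and that $S$ is inner semicontinuous at $0$ relative to $X$. For every $\rho>0$ there is $C$ such that*

$$S(0)\cap\rho\mathbb B\subset S(x)+C|x|^{1/D(\ell,d)}\mathbb B$$

*for $x\in X$ near $0$. For $\ell,d,N_0$ as in Theorem 4.2, no exponent larger than $1/N_0$ is valid for all such systems.*

*Proof.* Let $W(x)$ have columns $(a_i(x),\beta_i(x))$ and $(0,-1)$. The negative polar of $K(x)$ is

$$K(x)^\circ=\{(z,\tau)\mid\tau\ge0,\ \langle a_i(x),z\rangle+\beta_i(x)\tau\le0\ \text{for all }i\}.$$

At $x=0$ this is the closure of $\operatorname{pos}(S(0)\times\{1\})$. It has codimension $\ell$, so $\dim\operatorname{lil}K(0)=\ell$. The inner limit of $K(x)^\circ$ is a closed convex cone containing $S(0)\times\{1\}$, and hence contains $K(0)^\circ$. Passing to the limit in the polarity inequalities shows that $K$ is outer semicontinuous at $0$.

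Let $y\in K(0)^\circ$, and let $t$ be its projection on $K(x)$. Moreau's decomposition gives $\operatorname{dist}(y,K(x)^\circ)=|t|$ and

$$|t|^2=\langle y,t\rangle\le|y|\operatorname{dist}(t,K(0))\le|y|\,|t|\,e(x).$$

We obtain the following form of the polarity estimate of [16]:

$$\operatorname{dist}(y,K(x)^\circ)\le|y|\,e(x).\tag{5.1}$$

Apply it to $y=(z,1)$ with $z\in S(0)\cap\rho\mathbb B$, and divide the resulting point of $K(x)^\circ$ by its last coordinate, which is $1+O(e(x))$. Theorem 4.1 yields the inclusion.

For the last assertion, take $S(x)=K(x)^\circ$ with $K$ from Theorem 4.2. Then $S(0)$ has codimension $\ell$, and $S$ is inner semicontinuous at $0$ by (5.1). One has $\mathbf w\in S(0)$, whereas $\operatorname{dist}(\mathbf w,S(x))\ge\varepsilon/3$ along the curve (4.5). ∎

## 6. Application: Stochastic programs

Consider a stochastic program with recourse matrix $W(x)$, a fixed technology matrix $T$, and a random right-hand side with compact support $\Xi$. Its induced constraints on the first-stage decision $z$ define the set

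$$K_2(x)=\{z\mid\xi-Tz\in\operatorname{pos}W(x)\ \text{for all }\xi\in\Xi\}.$$

Outer semicontinuity of such sets is the subject of [9, Lemma 6.1]. For affine perturbations of the recourse matrix it takes the following quantitative form.

**PROPOSITION 6.1** (rate for the induced constraints). *Let $(W,X)$ be an affine family that is outer semicontinuous at $0$, and let $K_2(0)\ne\emptyset$. For every $\rho>0$ there is $C$ such that*

$$K_2(x)\cap\rho\mathbb B\subset K_2(0)+C|x|^{1/D(\ell,d)}\mathbb B$$

*for $x\in X$ near $0$. For $\ell,d,N_0$ as in Theorem 4.2, no exponent larger than $1/N_0$ is valid for all such programs.*

*Proof.* By (2.1), $K_2(0)$ is defined by the finitely many inequalities

$$\max_{\xi\in\Xi}\langle u^i,\xi\rangle-\langle u^i,Tz\rangle\le0,\qquad i=1,\dots,J.$$

If $z\in K_2(x)\cap\rho\mathbb B$, the vectors $\xi-Tz$ are uniformly bounded and belong to $K(x)$. So $z$ violates each inequality by at most $Ce(x)$. The inclusion follows from Hoffman's theorem and Theorem 4.1.

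For the last assertion, use the matrix of Theorem 4.2 with $T=-I$ and $\Xi=\{0\}$. Then $K_2(x)=K(x)$, and (4.5) applies. ∎

## REFERENCES

[1] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016), pp. 96–110.

[2] L. Attia and M. Oliu-Barton, *Shapley–Snow kernels, multiparameter eigenvalue problems and stochastic games*, arXiv:1810.08798.

[3] S. Basu and A. Mohammad-Nezhad, *Improved effective Łojasiewicz inequality and applications*, arXiv:2211.10034.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[6] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

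[7] J. H. Lee and T.-S. Pham, *Openness, Hölder metric regularity and Hölder continuity properties of semialgebraic set-valued maps*, arXiv:2004.02188.

[8] G. Li, B. S. Mordukhovich, T. T. A. Nghia, and T. S. Pham, *Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates*, arXiv:1509.03742.

[9] D. T. Luc and R. J.-B. Wets, *Outer semicontinuity of positive hull mappings with application to semi-infinite and stochastic programming*, SIAM J. Optim., 19 (2008), pp. 700–713.

[10] A. Morgan and A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput., 24 (1987), pp. 101–113.

[11] J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim., 20 (2009), pp. 485–502.

[12] M. Orlitzky, *Continuity of the conic hull*, J. Convex Anal., 31 (2024), pp. 255–264.

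[13] S. M. Robinson, *Stability theory for systems of inequalities. Part I: Linear systems*, SIAM J. Numer. Anal., 12 (1975), pp. 754–769.

[14] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[15] R. J. Walker, *Algebraic Curves*, Princeton University Press, Princeton, NJ, 1950.

[16] D. W. Walkup and R. J.-B. Wets, *Continuity of some convex-cone-valued mappings*, Proc. Amer. Math. Soc., 18 (1967), pp. 229–235.
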